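# REUSING PAST REPLICATIONS IN SIMULATION OPTIMIZATION: A SHORT PROOF OF CONVERGENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Stochastic gradient descent can save simulation effort by reweighting the outputs of earlier iterations, but the resulting gradient estimator is biased. Liu and Zhou (2020) showed that the iterates nevertheless converge almost surely to a limit set of the projected gradient ODE. Their proof rests on a general theorem for stochastic approximation with state-dependent Markov noise. We give a short, self-contained proof by telescoping one inequality. The key observation is that the estimator is exactly unbiased when evaluated at the oldest iterate it reuses. The proof also identifies the limit set as a connected set of stationary points. We make explicit a moment bound that the original proof uses, and show that the theorem is false if it is dropped.

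## 1 INTRODUCTION

Simulation optimization concerns problems of the form

$$\min_{\theta\in\Theta} H(\theta), \tag{1}$$

in which the performance $H$ of a design $\theta$ is observed only through a stochastic simulation. When replications are costly, it is natural to keep old outputs and adapt them to the current design by likelihood ratios (Rubinstein and Shapiro 1990; Feng and Staum 2017).

Inside an iterative method, however, the current design was computed from the very outputs being reweighted. This creates a bias, as Eckman and Feng (2018) observed. Liu and Zhou (2020, Theorem 1) proved that stochastic gradient descent with reuse (RSGD) converges in spite of it. They model the stored samples as a Markov chain, use the associated fixed-state chain to perturb the iterates, and control three interpolated error processes. They then invoke Theorem 6.6.1 of Kushner and Yin (2003) to pass to an ordinary differential equation (ODE). Such a passage takes substantial work even without Markov noise; see Borowski and Miasojedow (2025). Lin et al. (2024) extended the ODE analysis to natural policy gradient. Zheng et al. (2021) and Montenegro et al. (2025) obtained finite-time bounds for related reuse schemes.

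In this paper, we prove the theorem of Liu and Zhou directly. We evaluate the estimator at the oldest iterate in the reuse window, where it has no bias. Moving it back to the current iterate costs a summable error in a descent inequality. The proof needs no Markov chain, perturbed iterates, interpolation, martingale convergence theorem, or result from stochastic approximation.

The ingredients have precedents. The descent inequality is the Moreau envelope inequality of Davis and Drusvyatskiy (2018), which we reprove. Conditioning on an earlier iterate is a standard device for dependent data (Duchi et al. 2012). The closest work is Alacaoglu and Lyu (2023), who combine these two ideas to prove convergence of projected stochastic gradient descent for data that mix to a fixed distribution. For state-dependent data, they assume a regular solution of a Poisson equation. RSGD needs neither hypothesis, because the likelihood ratio cancels the sampling density exactly. Finally, passing from a weighted summability bound to convergence is classical (Bottou 1998; Bertsekas and Tsitsiklis 2000). We put the random step length into the weight, which reduces this step to a deterministic estimate.

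## 2 PROBLEM AND ALGORITHM

Let $\Theta\subseteq\mathbb R^{d_\theta}$, and let $f(\cdot;\theta)$, $\theta\in\Theta$, be probability densities on $\Xi\subseteq\mathbb R^{d_\xi}$. The objective in (1) and its one-sample gradient estimator are

$$H(\theta)=\mathbb E_\theta[h(\xi)]=\int_\Xi h(x)f(x;\theta)\,dx,\qquad G(\xi,\theta)=h(\xi)\nabla_\theta\ln f(\xi;\theta).$$

Fix $\theta_0\in\Theta$, a batch size $B\ge1$ and a window length $K\ge1$. Let $\mathscr F_n$ be the $\sigma$-algebra generated by the samples drawn before iteration $n$. These samples determine $\theta_n$. Given $\mathscr F_n$, the new samples $\xi_n^1,\dots,\xi_n^B$ are i.i.d. with density $f(\cdot;\theta_n)$.

Reweighting batch $m$ to an arbitrary design $\theta$ gives

$$g_m(\theta)=\frac1B\sum_{i=1}^B\frac{f(\xi_m^i;\theta)}{f(\xi_m^i;\theta_m)}\,G(\xi_m^i,\theta)=\frac1B\sum_{i=1}^B\frac{h(\xi_m^i)\,\nabla_\theta f(\xi_m^i;\theta)}{f(\xi_m^i;\theta_m)}. \tag{2}$$

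RSGD averages the latest $K$ batches, or all batches while fewer than $K$ exist. With $k(n)=\max\{0,n-K+1\}$, the update is

$$\theta_{n+1}=\operatorname{Proj}_\Theta\big(\theta_n-\alpha_n\widehat g_n(\theta_n)\big),\qquad \widehat g_n(\theta)=\frac1{n-k(n)+1}\sum_{m=k(n)}^n g_m(\theta). \tag{3}$$

The case $K=1$ is projected stochastic gradient descent without reuse.

## 3 CONVERGENCE ANALYSIS

We first prove the convergence theorem. We then show why a moment condition must appear among its hypotheses.

### 3.1 Asymptotic Convergence by a Descent Inequality

**Assumption 1.**

- The deterministic step sizes $\alpha_n>0$ satisfy $\sum\alpha_n=\infty$ and $\sum\alpha_n^2<\infty$.
- The sets $\Xi$ and $\Theta$ are nonempty and compact, and $\Theta$ is convex.
- The function $h$ is continuous, with $|h|\le C$ for some $C>0$.
- For some $L>0$ and every $x\in\Xi$, the function $f(x;\cdot)$ has an $L$-Lipschitz gradient on $\Theta$.
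- For some $\varepsilon>0$, we have $f>\varepsilon$ on $\Xi\times\Theta$.
- The second moment $\sigma^2=\sup_{\theta\in\Theta}\mathbb E_\theta\|G(\xi,\theta)\|^2$ is finite.

The first five conditions are those listed by Liu and Zhou (2020). Their Appendices A.1 and A.2 also treat the gradient estimator as bounded, and the sixth condition is a weaker form of that tacit hypothesis. It holds, for instance, when $\nabla_\theta f$ is jointly continuous. Section 3.2 shows that it cannot be omitted.

Let $N(\theta)=\{v:\langle v,y-\theta\rangle\le0\text{ for all }y\in\Theta\}$ be the normal cone of $\Theta$ at $\theta$. The projected ODE is

$$\dot\theta(t)=-\nabla H(\theta(t))+Z(\theta(t)), \tag{4}$$

where $Z(\theta)=-\operatorname{Proj}_{N(\theta)}(-\nabla H(\theta))$ is the smallest correction that confines the motion to $\Theta$. (Liu and Zhou print $+\nabla H$; the descent update (3) requires the minus sign.) Solutions are absolutely continuous curves in $\Theta$ that satisfy (4) almost everywhere. The equilibria are the stationary points of (1),

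$$S=\{\theta\in\Theta:\langle\nabla H(\theta),y-\theta\rangle\ge0\text{ for all }y\in\Theta\}.$$

The limit set of the solutions started in a set $A\subseteq\Theta$ is

$$\Lambda(A)=\bigcap_{T\ge0}\overline{\{\theta(t):t\ge T,\ \theta(\cdot)\text{ solves (4)},\ \theta(0)\in A\}}.$$

**Theorem 1** *Let Assumption 1 hold and fix $K\ge1$. Almost surely, the RSGD iterates converge to a limit set of (4) in $\Theta$. More precisely, the set $A$ of accumulation points of $\{\theta_n\}$ is almost surely a nonempty, compact, connected subset of $S$. It is invariant under (4), it satisfies $\Lambda(A)=A$, and $\operatorname{dist}(\theta_n,A)\to0$.*

*Proof.* Set $\ell=CL/\varepsilon$, $D=\operatorname{diam}\Theta$, $M=1+\sigma+\ell D$, and

$$Y_n=1+\max_{\theta\in\Theta}\|\widehat g_n(\theta)\|,\qquad \beta_n=\alpha_nY_n .$$

Projection is nonexpansive, so $\|\theta_{n+1}-\theta_n\|\le\beta_n$. The first lemma, proved in Appendix A.1, says that there is no bias at the start of the window.

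**Lemma 1.** *The maps $\nabla H$ and $\widehat g_n$ are $\ell$-Lipschitz on $\Theta$. For $k=k(n)$,*

$$\mathbb E[\widehat g_n(\theta_k)\mid\mathscr F_k]=\nabla H(\theta_k),\qquad \mathbb E[Y_n^2\mid\mathscr F_k]\le M^2 .$$

In particular, $\mathbb E\sum\beta_n^2<\infty$. The Cauchy–Schwarz inequality, applied to each lag $n-j\in\{1,\dots,K-1\}$, gives

$$\sum_n\beta_n\|\theta_n-\theta_{k(n)}\|\le\sum_n\sum_{j=k(n)}^{n-1}\beta_n\beta_j\le(K-1)\sum_n\beta_n^2. \tag{5}$$

We measure progress by the Moreau envelope

$$V(\theta)=\min_{y\in\Theta}\big\{H(y)+\ell\|y-\theta\|^2\big\},\qquad\theta\in\Theta,$$

which lies between $\min H$ and $\max H$. Let $p(\theta)$ be a minimizer and put $r(\theta)=\theta-p(\theta)$, so that $\|r\|\le D$. The second lemma is deterministic and is proved in Appendix A.2.

**Lemma 2.** *The map $r$ is $3$-Lipschitz, and its zeros lie in $S$. For all $\theta\in\Theta$ and $v\in\mathbb R^{d_\theta}$,*

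$$\langle r(\theta),\nabla H(\theta)\rangle\ge\ell\|r(\theta)\|^2, \tag{6}$$

$$V(\operatorname{Proj}_\Theta(\theta-v))\le V(\theta)-2\ell\langle r(\theta),v\rangle+\ell\|v\|^2. \tag{7}$$

Hence $\|r\|^2$ is $6D$-Lipschitz. We will show that $a_n=\|r(\theta_n)\|^2$ tends to zero.

*Step 1: summability.* Define the random function

$$\phi_n(\theta)=\langle r(\theta),\widehat g_n(\theta)\rangle-\frac{\ell}{M}\,Y_n\|r(\theta)\|^2 .$$

Conditioning on $\mathscr F_{k(n)}$ and using Lemma 1 and (6), we get $\mathbb E[\phi_n(\theta_{k(n)})]\ge0$. Since $M,Y_n\ge1$, the Lipschitz constant of $\phi_n$ is at most $3Y_n+\ell D+6\ell DY_n/M\le cY_n$, where $c=3+7\ell D$. Thus (7), with $v=\alpha_n\widehat g_n(\theta_n)$, yields

$$\begin{aligned}
\frac\ell M\,\beta_na_n&=\alpha_n\langle r(\theta_n),\widehat g_n(\theta_n)\rangle-\alpha_n\phi_n(\theta_n)\\
&\le\frac{V(\theta_n)-V(\theta_{n+1})}{2\ell}+\frac{\beta_n^2}2+c\beta_n\|\theta_n-\theta_{k(n)}\|-\alpha_n\phi_n(\theta_{k(n)}).
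\end{aligned}$$

Take expectations and sum over $n$. The first term telescopes, the next two have finite expected sums by Lemma 1 and (5), and the last has nonpositive mean. Therefore $\mathbb E\sum\beta_na_n<\infty$.

*Step 2: convergence.* Almost surely, both $\sum\beta_na_n$ and $\sum\beta_n^2$ are finite. Fix such an outcome. Since $|a_{n+1}-a_n|\le6D\beta_n$,

$$|a_{n+1}^2-a_n^2|\le12D\beta_na_n+36D^2\beta_n^2 .$$

The right side is summable, so $a_n$ converges. Its limit is zero because $\sum\beta_na_n<\infty$ while $\sum\beta_n\ge\sum\alpha_n=\infty$. By continuity, $r$ vanishes on $A$, and so $A\subseteq S$.

*Step 3: the limit set.* Compactness of $\Theta$ implies that $A$ is nonempty and compact and that $\operatorname{dist}(\theta_n,A)\to0$. If $A$ split into two disjoint nonempty compact sets, the iterates would have to jump the gap between them infinitely often. This is impossible because $\beta_n\to0$, so $A$ is connected.

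For $y\in S$ and $\theta\in\Theta$, we have $\langle Z(\theta),\theta-y\rangle\le0$ and

$$\langle\nabla H(\theta),\theta-y\rangle\ge\langle\nabla H(\theta)-\nabla H(y),\theta-y\rangle\ge-\ell\|\theta-y\|^2. \tag{8}$$

Thus $e^{-2\ell t}\|\theta(t)-y\|^2$ is nonincreasing along any solution of (4), and the only solution started at $y$ is the constant one. Hence $A$ is invariant and $\Lambda(A)=A$. □

The ODE method also shows that the accumulated estimation error is negligible and that the iterates follow (4) on the time scale $t_n=\sum_{i<n}\alpha_i$. Neither fact was needed above, but both can be recovered.

**Corollary 2** *Let $e_n=\widehat g_n(\theta_n)-\nabla H(\theta_n)$, and let $y_n$ be a point of $A$ nearest to $\theta_n$. Almost surely, $\sum\alpha_ne_n$ converges and, for every $T>0$,*

$$\max\{\|\theta_j-y_n\|:t_n\le t_j\le t_n+T\}\to0 .$$

*Proof.* For a Lipschitz map $u:\Theta\to\mathbb R^{d_\theta}$, put $\psi_n(\theta)=\langle u(\theta),\widehat g_n(\theta)-\nabla H(\theta)\rangle$. Both $\max|\psi_n|$ and the Lipschitz constant of $\psi_n$ are at most a fixed multiple of $Y_n$. By (5), $\sum\alpha_n|\psi_n(\theta_n)-\psi_n(\theta_{k(n)})|$ is almost surely finite. By Lemma 1, along each residue class modulo $K$ the terms $\alpha_n\psi_n(\theta_{k(n)})$ are martingale differences with summable variances. Hence $\sum\alpha_n\langle u(\theta_n),e_n\rangle$ converges almost surely.

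Taking $u$ to be each coordinate vector proves the first claim. Taking also $u(\theta)=\theta$ gives

$$\eta_n=\sup_{j>n,\ y\in\Theta}\Big|\sum_{i=n}^{j-1}\big(\beta_i^2-2\alpha_i\langle\theta_i-y,e_i\rangle\big)\Big|\to0 .$$

Nonexpansiveness and (8) imply, for $j\ge n$,

$$\|\theta_j-y_n\|^2\le\|\theta_n-y_n\|^2+\eta_n+2\ell\sum_{i=n}^{j-1}\alpha_i\|\theta_i-y_n\|^2 .$$

For $t_j\le t_n+T$, the discrete Gronwall inequality bounds the left side by $(\|\theta_n-y_n\|^2+\eta_n)e^{2\ell T}$, which tends to zero. □

**Remark 1.** The window length enters the proof of Theorem 1 only through (5). Since $\mathbb E[\beta_n\beta_j]\le M^2\alpha_n\alpha_j$, the theorem holds for any deterministic windows with $\sum_n\alpha_n(t_n-t_{k(n)})<\infty$. For $\alpha_n=1/(n+1)$, the window may grow like $n^\gamma$ for any $\gamma<1$.

### 3.2 Necessity of a Moment Condition

The following example satisfies the first five conditions of Assumption 1, yet convergence fails even without reuse. It plays no part in the proof of Theorem 1.

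Take $K=B=1$, $\Xi=[0,1]$, $\Theta=[0,\frac12]$ and $\alpha_n=(n+1)^{-2/3}$. Let $q(x)=\frac13x^{-2/3}$ for $x>0$, let $q(0)=1$, and put

$$h(x)=-1-x,\qquad f(x;\theta)=1+\theta\,(q(x)-1).$$

Then $f\ge\frac23$, the gradient $\nabla_\theta f$ does not depend on $\theta$, $G\le2$, and $\mathbb E_\theta[G(\xi,\theta)]=H'(\theta)=\frac14$. The only nonempty limit set of (4) is therefore $\{0\}$.

Because $G\le2$,

$$\theta_{n+1}\le\theta_n-\alpha_nG(\xi_n,\theta_n)+2\alpha_n\mathbf 1\{\theta_{n+1}=0\}.$$

Taking expectations and summing over $m\le n<2m$ shows that

$$X_m=\frac{\sum_{n=m}^{2m-1}\alpha_n\mathbf 1\{\theta_{n+1}=0\}}{\sum_{n=m}^{2m-1}\alpha_n}\in[0,1]$$

satisfies $\liminf_m\mathbb E X_m\ge\frac18$, since the denominator tends to infinity. Also $X_m\le4\sum_{n>m}\mathbf 1\{\theta_n=0\}/n$. By bounded convergence, the series $\sum_{n\ge1}\mathbf 1\{\theta_n=0\}/n$ must diverge with positive probability.

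If $\theta_n=0$, then $\xi_n$ is uniform. If moreover $0<\xi_n\le1/(27(n+1))$, then $q(\xi_n)\ge3/\alpha_n$ and $\theta_{n+1}=\frac12$. Hence $\sum_n\mathbb P(\theta_{n+1}=\frac12\mid\mathscr F_n)=\infty$ with positive probability.

Lévy's conditional Borel–Cantelli lemma states that events $E_n\in\mathscr F_{n+1}$ occur infinitely often almost surely on $\{\sum\mathbb P(E_n\mid\mathscr F_n)=\infty\}$ (Williams 1991, Section 12.15). So, with positive probability, the iterates visit both endpoints of $\Theta$ infinitely often and do not converge to $\{0\}$.

## 4 CONCLUSION

The convergence of RSGD follows from two facts: its gradient estimator is unbiased at the start of the reuse window, and the iterates move little within a window. Inserted into a descent inequality for the Moreau envelope, these facts give the theorem of Liu and Zhou (2020) without stochastic approximation theory. They also show that every accumulation point is stationary.

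## A APPENDICES

### A.1 Proof of Lemma 1

*Proof.* Since $f>\varepsilon$ integrates to one, $\Xi$ has volume at most $1/\varepsilon$. The function $h\nabla_\theta f(\cdot;\theta)$ is integrable because $\mathbb E_\theta\|G(\xi,\theta)\|\le\sigma$. The first-order Taylor remainder of $f(x;\cdot)$ between $\theta$ and $y$ is at most $\frac L2\|y-\theta\|^2$, uniformly in $x$. Integrating against $h$ shows that $\nabla H(\theta)=\int_\Xi h(x)\nabla_\theta f(x;\theta)\,dx$. This map is Lipschitz with constant $CL/\varepsilon=\ell$. By (2), so is each $g_m$, and hence so is $\widehat g_n$.

For $k\le m\le n$, both $\theta_k$ and $\theta_m$ are $\mathscr F_m$-measurable, so

$$\mathbb E[g_m(\theta_k)\mid\mathscr F_m]=\int_\Xi\frac{h(x)\nabla_\theta f(x;\theta_k)}{f(x;\theta_m)}\,f(x;\theta_m)\,dx=\nabla H(\theta_k).$$

Conditioning on $\mathscr F_k$ and averaging over $m$ proves the identity.

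Finally, $\max_\theta\|g_m(\theta)\|\le\ell D+\|g_m(\theta_m)\|$. Thus $Y_n$ is at most $1+\ell D$ plus the average of $\|G(\xi_m^i,\theta_m)\|$ over the window. Each of these terms has second moment at most $\sigma^2$ given $\mathscr F_k$. Minkowski's inequality gives $\mathbb E[Y_n^2\mid\mathscr F_k]\le M^2$. □

### A.2 Proof of Lemma 2

*Proof.* Write $p=p(\theta)$ and $r=\theta-p$. First-order optimality on the convex set $\Theta$ gives

$$\langle\nabla H(p)-2\ell r,\;y-p\rangle\ge0\qquad\text{for all }y\in\Theta. \tag{9}$$

If $r=0$, this says that $\theta\in S$. Taking $y=\theta$ gives $\langle\nabla H(p),r\rangle\ge2\ell\|r\|^2$, and (6) follows because $\|\nabla H(\theta)-\nabla H(p)\|\le\ell\|r\|$.

Let $p'=p(\theta')$. Adding (9) at $\theta$ with $y=p'$ to (9) at $\theta'$ with $y=p$, we obtain

$$2\ell\|p-p'\|^2\le\ell\|p-p'\|^2+2\ell\|\theta-\theta'\|\,\|p-p'\|.$$

So $p(\cdot)$ is $2$-Lipschitz and $r(\cdot)$ is $3$-Lipschitz.

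For (7), use $p$ as a candidate in the minimum defining $V$ and apply nonexpansiveness:

$$V(\operatorname{Proj}_\Theta(\theta-v))\le H(p)+\ell\|\theta-v-p\|^2=V(\theta)-2\ell\langle r,v\rangle+\ell\|v\|^2.\qquad\square$$
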